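# Online Learning from k Directional Derivatives per Round: A Stochastic Block Algorithm That Adapts to the Gradient Spectrum

Claude

*Autonomous unpublished manuscript*

Stochastic block methods compute only $k$ of the $n$ partial derivatives in each round, and their worst-case regret is larger by a factor of $\sqrt{n/k}$. We determine how much of this factor remains when the learner may choose the $k$ directions. The losses are convex with gradients of norm at most one, the feasible set is bounded, and the horizon $T$ is known. Let $G$ be the sum of the gradient outer products. We give an algorithm, LBAG, whose expected regret is of order $\sqrt{\operatorname{tr}G}+\operatorname{tr}(G^{1/2})/\sqrt k$ plus an explicit cost of finding the directions, both taken in root mean square. For gradients in an unknown subspace of dimension $r$, this cost is $(n/k)\sqrt{r(1+r/k)}$ up to logarithms. On the Euclidean ball, we prove lower bounds for all learners that choose the directions of a round simultaneously. They match up to logarithmic factors for every rank and horizon, and for every spectrum with $\|G\|_{\rm op}\ge1$ once $T\ge Cn^3$. The main lower bound applies Hardy's inequality to the learner's posterior.

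## 1. Introduction

Computing gradients accounts for much of the cost of training. Liu et al. [1] proposed SBAG, which evaluates a random block of partial derivatives and uses their accumulated squares to set an adaptive learning rate. Their aim was to keep the convergence of adaptive full-gradient methods while computing a small part of each gradient.

In the worst case this aim cannot be met. With $k$ derivatives per round, the optimal regret on the Euclidean ball grows from $\sqrt T$ to $\sqrt{nT/k}$; see [2–4]. However, the gradients of deep networks are often close to a low-dimensional subspace [5]. That subspace is unknown and is generally not spanned by coordinate vectors. A learner that sees only $k$ directions per round must find it with the same measurements that drive the optimization.

We therefore ask for which gradient sequences a small block is as good as the full gradient, and how long it takes to find the right block. Our approach uses the second-moment accumulator to choose the block itself. The resulting method is called the learned block adaptive gradient (LBAG) algorithm.

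Below, gradients have norm at most one, the feasible set has diameter of order one, and $\tilde O$ hides logarithms of $nT$. The contributions are the following.

(i) Against an adaptive opponent with convex losses, LBAG has regret $O(\sqrt{\operatorname{tr}G}+\operatorname{tr}(G^{1/2})/\sqrt k)$ plus a search cost that never exceeds $\tilde O(n^2/k^{3/2})$. When $G$ is random, these quantities are taken in root mean square (Theorem 1). Thus one directional derivative per round recovers the classical regret bound of full-matrix AdaGrad [6], up to a constant factor and the search cost.

(ii) On the Euclidean ball with $T\ge Cn^3$, both terms are necessary for every spectrum, up to logarithmic factors (Theorem 2).

(iii) For gradients of rank at most $r$, the minimax regret on the ball is, up to logarithmic factors and for all $n,k,r,T$,

$$\min\Big\{T,\ \sqrt{(1+r/k)T}+\sqrt{(n/k)\min\{T,N_r\}}\Big\},\qquad N_r=\frac{nr}{k}\Big(1+\frac rk\Big)\tag{1}$$

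(Theorem 3). For $k=1$, low rank is of essentially no use during the first $nr^2$ rounds, although the subspace has fewer than $nr$ parameters.

(iv) Choosing the directions is essential. Every method that reads coordinate blocks, with any adaptive sampling rule, pays the factor $\sqrt{n/k}$ up to a logarithm, already for gradients of rank $O(k\ln(en/k))$ (Theorem 4).

Sections 2 and 3 cover earlier work and background. Section 4 describes LBAG, Section 5 proves the upper bound, and Section 6 proves the lower bounds. Section 7 concludes.

## 2. Related Work

SBAG [1] combines coordinate masks with AdaBound [7]; our proofs do not use its analysis. Other online or adaptive coordinate methods appear in [8, 9]. Nonuniform or learned sampling probabilities are studied in [10–13], and sampling in proportion to the square roots of second moments is familiar from that literature. Our leading term is the matrix form of this rule. Those methods sample from a fixed list, so they do not have to find a basis.

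Sketched versions of full-matrix AdaGrad [14, 15] compress the preconditioner but read the whole gradient. GaLore [5] obtains its subspace from periodic full gradients. ASEBO [16] learns an active subspace for black-box optimization.

For smooth unconstrained problems, isotropic random directions already give rates governed by the Hessian spectrum [17, 18], because errors along flat directions do little harm. On a bounded feasible set, such errors use up the available radius. For two-point feedback, the optimal worst-case regret is $\sqrt{nT}$ [2, 3], and recent refinements adapt to gradient variation or prediction error [19, 20]. We know of no earlier regret bound for adversarial losses that adapts to an unknown gradient spectrum from $k$ directional derivatives, and of no earlier lower bound for the search cost.

Several ingredients are borrowed. Debiased covariance estimates from compressed vectors appear in [21, 22]. Maintaining a regularized spectral approximation by sampling from the current approximation is the idea of online row sampling [23]. Fisher information arguments for lower bounds are classical [24] and have been used under information constraints [25]. The scale $nr^2$ also occurs in quantum tomography with independent measurements [26], where adaptivity was studied in [27]. In our problem a single query can carry unbounded Fisher information, and the Hardy argument of Lemma 8 handles this.

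## 3. Preliminaries

### 3.1. The Online Optimization Problem

Decisions lie in a set $\mathcal X\subset\mathbb R^{n\times m}$. The usual vector problem is $m=1$. We allow $m>1$ because the same proof then covers a weight matrix whose gradient is computed along $k$ combinations of its rows. The symbol $\|\cdot\|$ denotes the Euclidean (Frobenius) norm. Fix $1\le k\le n$.

In round $t$, the learner selects $x_t\in\mathcal X$. The opponent, knowing $x_t$ and the past, selects a loss $f_t$. The learner then selects a *block* $U_t\in\mathbb R^{n\times k}$ and observes only

$$y_t=U_t^\top g_t,\qquad g_t=\nabla f_t(x_t).$$

Coordinate methods are the case in which the columns of $U_t$ are standard basis vectors. The regret is

$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

We write $G_t=\sum_{s\le t}g_sg_s^\top$, with $G_0=0$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

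### 3.2. Relevant Definitions

**Definition 1.** Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ and $w\ge1$, and let $N_j$ be as in (1). The *sampling cost* $\Phi$ and the *search cost* $\Psi_w$ are given by

$$\Phi(\lambda)^2=\sum_i\lambda_i+\frac1k\Big(\sum_i\sqrt{\lambda_i}\Big)^2,\qquad 
\Psi_w(\lambda)^2=\frac nk\min_{0\le j\le n}\Big(wN_j+\sum_{i>j}\lambda_i\Big).\tag{2}$$

For a positive semidefinite matrix, they are evaluated at its eigenvalues. We put $\Psi=\Psi_1$.

Both costs are nondecreasing in each eigenvalue. Moreover, $\Psi_w\le\sqrt w\,\Psi$, and taking $j=n$ gives $\Psi^2\le2n^4/k^3$.

We use four standard facts.

**(F1)** [28] Let $W_s$ be bounded, adapted, symmetric $n\times n$ matrices, and let $\mathbb E_s$ denote expectation given the past. With probability at least $1-ne^{-u}$, we have $\sum_{s\le t}(W_s-\ln\mathbb E_se^{W_s})\preceq uI$.

**(F2)** [29] A polynomial $P$ of degree at most $j$ in Gaussian variables satisfies $\|P\|_{L^p}\le(p-1)^{j/2}\|P\|_{L^2}$ for $p\ge2$.

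**(F3)** (Hardy's inequality [30]) For $d\ge3$ and $\varphi\in H^1(\mathbb R^d)$,
$$\int\frac{\varphi(x)^2}{\|x\|^2}\,dx\le\frac4{(d-2)^2}\int\|\nabla\varphi(x)\|^2\,dx.$$

**(F4)** An $a\times b$ standard Gaussian matrix has operator norm at most $\sqrt a+\sqrt b+u$, except with probability $e^{-u^2/2}$ [31]. A centered Gaussian vector satisfies $\mathbb P(\|X\|^2>u\,\mathbb E\|X\|^2)\le2e^{-u/4}$.

## 4. LBAG Algorithm and Assumptions

### 4.1. Algorithm Design

Draw the columns of $U$ from $N(0,H^{-1})$ and estimate $g$ by $HUU^\top g/k$. This estimate is unbiased. For fixed $H$, its total variance is about $\operatorname{tr}(H)\operatorname{tr}(H^{-1}G_T)/k$, which is smallest when $H$ is proportional to $G_T^{1/2}$. The best queries therefore lean *away* from the dominant gradient directions, so that these directions do not drown out the others.

The learner has only a noisy estimate of $G_t$, and its noise depends on the earlier choices of $H$. LBAG tracks a noise level $\tau_t$ and keeps $H_t$ below a constant multiple of $I+G_{t-1}/\tau_t$. This prevents estimation errors from reinforcing themselves.

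Set

$$\Lambda=3\ln(3nT),\qquad \tau=3\cdot10^6\,\Lambda^3\,n/k,\qquad w=6\cdot10^6\Lambda^5.\tag{3}$$

The constants are not optimized. For a symmetric matrix, $[\cdot]_+$ replaces negative eigenvalues by zero.

> **Algorithm 1: LBAG.**
>
> **Input:** $x_1\in\mathcal X$, block size $k$, horizon $T$, diameter bound $D$.
>
> **Initially set:** $\widehat G_0=0$ and $\widehat Q_0=0$.
>
> For $t=1,\dots,T$:
>
> 1. Set $\tau_t=(\tau^2+\tau\widehat Q_{t-1}/k)^{1/2}$ and $B_t=I+[\widehat G_{t-1}]_+/\tau_t$.
> 2. Let $\gamma_t$ be the least $\gamma\ge0$ with $\operatorname{tr}\big[(B_t^{-1}+\gamma B_t^{-1/2})^{-1}\big]\le9n$.
> 3. Set $H_t=I+(B_t^{-1}+\gamma_tB_t^{-1/2})^{-1}$.
> 4. Draw a standard Gaussian $Z_t\in\mathbb R^{n\times k}$. Query $U_t=H_t^{-1/2}Z_t$ and receive $y_t$.
> 5. Set $d_t=H_tU_ty_t/k$ and $\widehat q_t=\|y_t\|^2/k$.
> 6. Set $\widehat G_t=\widehat G_{t-1}+d_td_t^\top-\widehat q_tH_t/k$ and $\widehat Q_t=\widehat Q_{t-1}+\widehat q_t$.
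> 7. Set $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_td_t)$, where $\eta_t=D\big(2\sum_{s\le t}\|d_s\|^2\big)^{-1/2}$. Take no step if $d_t=0$.

By construction,

$$I\preceq H_t\preceq I+B_t,\qquad\operatorname{tr}H_t\le10n.\tag{4}$$

The resource that we count is the number of derivatives. Like full-matrix AdaGrad, LBAG also stores an $n\times n$ matrix and diagonalizes it in each round.

### 4.2. Assumptions

**Assumption 1.** Each $f_t$ is convex and differentiable.

**Assumption 2.** The set $\mathcal X$ is convex and compact, with diameter at most $D$.

**Assumption 3.** For all $t$, $\|g_t\|\le1$.

Any other known gradient bound reduces to Assumption 3 by scaling. No assumption is made on the spectrum.

## 5. Convergence Analysis

Let $\mathbb E_t$ condition on everything that precedes the draw of $Z_t$, including $g_t$. Define

$$q_t=\operatorname{tr}(g_t^\top H_t^{-1}g_t),\qquad X_t=d_td_t^\top,\qquad Y_t=\widehat q_tH_t/k,\qquad\kappa=1+1/k.$$

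By (4), $q_t\le1$. Lemmas 1–4 use only Assumption 3.

**Lemma 1.** *We have $\mathbb E_td_t=g_t$, $\mathbb E_t\widehat q_t=q_t$, and*

$$\mathbb E_tX_t=\kappa g_tg_t^\top+\mathbb E_tY_t,\qquad 
\mathbb E_t\|d_t\|^2\le2\|g_t\|^2+\frac{10n}kq_t\le\frac{12n}k.\tag{5}$$

*Proof.* Put $W=Z_tZ_t^\top$, so that $d_t=H_t^{1/2}WH_t^{-1/2}g_t/k$. The Gaussian moment formulas give $\mathbb EW=kI$ and, for symmetric $M$,
$$\mathbb E[WMW]=k(k+1)M+k(\operatorname{tr}M)I.$$
The first formula gives the two means. For (5), take $M=H_t^{-1/2}g_tg_t^\top H_t^{-1/2}$, whose trace is $q_t$, and use (4). ∎

The total variance is thus controlled by $\sum_tq_t$. To bound this sum, we first show that $\widehat G_t$ is accurate. Put $\rho=200\Lambda^2n/k$.

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-1/(nT)$ on which $\widehat q_t\le\rho$ and*

$$\pm(\widehat G_t-\kappa G_t)\preceq2\varepsilon G_t+4\varepsilon\sum_{s\le t}Y_s+\frac{8\rho\Lambda}\varepsilon I\tag{6}$$

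*for all $t\le T$ and all $\varepsilon\in\{1/(200i):i=1,\dots,T\}$.*

*Proof.* Let $S_t=\|d_t\|^2+10n\widehat q_t/k$. This quantity bounds $\widehat q_t$ and the operator norms of $X_t$ and $Y_t$. The entries of $d_t$ and $y_t$ have degrees two and one in $Z_t$. By (F2), Minkowski's inequality and Lemma 1,

$$(\mathbb E_tS_t^\Lambda)^{1/\Lambda}\le(2\Lambda)^2\frac{12n}k+2\Lambda\frac{10n}k\le\frac\rho e.$$

Hence $\mathbb P(S_t>\rho)\le e^{-\Lambda}$ and $\mathbb E_t[S_t\mathbf 1\{S_t>\rho\}]\le\rho e^{-\Lambda}$.

Let $V$ be either of the sequences $X$ and $Y$, and put $V_s'=V_s\mathbf 1\{S_s\le\rho\}$. For $|\theta|\le1$ and $x\in[0,1]$, we have $e^{\theta x}\le1+(\theta+\theta^2)x$. Therefore
$$\ln\mathbb E_se^{\theta V_s'/\rho}\preceq(\theta+\theta^2)\,\mathbb E_sV_s'/\rho.$$
Applying (F1) with $\theta=\pm\varepsilon$ and $u=\Lambda$ gives

$$\pm\sum_{s\le t}(V_s'-\mathbb E_sV_s')\preceq\varepsilon\sum_{s\le t}\mathbb E_sV_s'+\frac{\rho\Lambda}\varepsilon I.$$

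Let $\mathcal E$ be the event that every $S_t\le\rho$ and that these inequalities hold for both sequences, all $t$, all the listed $\varepsilon$, and $\varepsilon=1/2$. Its complement has probability at most $9nT^2e^{-\Lambda}\le1/(nT)$.

Truncation changes the sum of conditional means by at most $T\rho e^{-\Lambda}\le\rho$ in operator norm. So on $\mathcal E$,

$$\pm\sum_{s\le t}(V_s-\mathbb E_sV_s)\preceq\varepsilon\sum_{s\le t}\mathbb E_sV_s+\frac{2\rho\Lambda}\varepsilon I.\tag{7}$$

With $V=Y$ and $\varepsilon=1/2$, this yields $\sum\mathbb E_sY_s\preceq2\sum Y_s+8\rho\Lambda I$. By (5),
$$\widehat G_t-\kappa G_t=\sum_{s\le t}(X_s-\mathbb E_sX_s)-\sum_{s\le t}(Y_s-\mathbb E_sY_s).$$
Applying (7) to both sums bounds either sign of this matrix by
$$2\varepsilon G_t+2\varepsilon\sum_{s\le t}\mathbb E_sY_s+\frac{4\rho\Lambda}{\varepsilon}I.$$
Since $16\varepsilon\le4/\varepsilon$, inequality (6) follows. ∎

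The right side of (6) contains the earlier sampling matrices. The next lemma absorbs them by induction.

**Lemma 3.** *On $\mathcal E$, for every $t\le T$,*

$$\tfrac12(I+G_{t-1}/\tau_t)\preceq B_t\preceq3(I+G_{t-1}/\tau_t).\tag{8}$$

*Proof.* We prove that

$$\pm(\widehat G_{t-1}-\kappa G_{t-1})\preceq\tfrac12(G_{t-1}+\tau_tI).\tag{9}$$

This implies $\widehat G_{t-1}\succeq-\tau_tI/2$, and so
$$\widehat G_{t-1}\preceq[\widehat G_{t-1}]_+\preceq\widehat G_{t-1}+\tau_tI/2.$$
Because $1\le\kappa\le2$, inequality (8) follows from (9).

For $t=1$, (9) is trivial. Suppose that it holds for all indices up to $t<T$. For $s\le t$, (4) and (8) give

$$H_s\preceq4(I+G_{s-1}/\tau_s)\preceq\frac4{\tau_s}(G_t+\tau_{t+1}I).$$

Also, $\tau_{s+1}^2-\tau_s^2=\tau\widehat q_s/k\le\tau^2$. Hence $\tau_{s+1}\le2\tau_s$, and the ratio $u=\tau_{t+1}/\tau$ lies in $[1,\sqrt T]$. It follows that

$$\sum_{s\le t}\frac{\widehat q_s}{k\tau_s}=\sum_{s\le t}\frac{\tau_{s+1}^2-\tau_s^2}{\tau\tau_s}\le\frac3\tau\sum_{s\le t}(\tau_{s+1}-\tau_s)\le3u.$$

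Consequently, $\sum_{s\le t}Y_s\preceq12u(G_t+\tau_{t+1}I)$.

Choose $\varepsilon=1/(200\lceil u\rceil)$, so that $1/400\le\varepsilon u\le1/200$. The right side of (6) is then at most $G_t+\tau_{t+1}I$ multiplied by

$$2\varepsilon+48\varepsilon u+\frac{8\rho\Lambda}{\varepsilon u\tau}\le\frac14+\frac{3200\rho\Lambda}\tau\le\frac12.$$

This proves (9) for $t+1$. ∎

**Lemma 4.** *Let $\Gamma=\operatorname{tr}(G_T^{1/2})$. On $\mathcal E$,*

$$\sum_{t\le T}q_t\le\frac12\widehat Q_T+\frac{4\Gamma^2}n+\frac{4k}n\Psi_w(G_T)^2.\tag{10}$$

*Proof.* We first bound $\gamma_t$. By (8), the ordered eigenvalues of $B_t$ satisfy $b_i\le3(1+\lambda_i(G_T)/\tau_t)$. The trace in step 2 is at most $\sum_i\min\{b_i,\sqrt{b_i}/\gamma\}$.

Indices with $\lambda_i(G_T)\le\tau_t$ contribute at most $6n$ to this sum. The remaining indices contribute at most $\sqrt6\,\Gamma/(\gamma\sqrt{\tau_t})$. Thus

$$\gamma_t\sqrt{\tau_t}\le\Gamma/n.$$

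Since $g_tg_t^\top\preceq\tau_tI$, (8) also gives $B_t\succeq\frac14(I+G_t/\tau_t)$. The maps $M\mapsto M^{-1}$ and $M\mapsto M^{-1/2}$ reverse the semidefinite order, and $1\le\tau_t\le\tau_T$. Therefore

$$H_t^{-1}\preceq B_t^{-1}+\gamma_tB_t^{-1/2}\preceq4\tau_T(\tau_TI+G_t)^{-1}+\frac{2\Gamma}n(I+G_t)^{-1/2}.$$

Concavity of $\ln\det M$ and of $\operatorname{tr}M^{1/2}$ gives the telescoping bounds

$$\sum_t\operatorname{tr}\big[g_t^\top(\tau_TI+G_t)^{-1}g_t\big]\le\ln\det(I+G_T/\tau_T),$$

$$\sum_t\operatorname{tr}\big[g_t^\top(I+G_t)^{-1/2}g_t\big]\le2\operatorname{tr}\big[(I+G_T)^{1/2}-I\big]\le2\Gamma.$$

Fix $j$, and write $\lambda_i=\lambda_i(G_T)\le T$. Bound $\ln(1+\lambda_i/\tau_T)$ by $\Lambda$ for $i\le j$, and by $\lambda_i/\tau_T$ for $i>j$. Then

$$\sum_tq_t\le4j\Lambda\tau_T+4\sum_{i>j}\lambda_i+\frac{4\Gamma^2}n.$$

Finally, $\tau_T\le\tau+(\tau\widehat Q_T/k)^{1/2}$, so Young's inequality gives

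$$4j\Lambda\tau_T\le\frac12\widehat Q_T+4j\Lambda\tau+\frac{8j^2\Lambda^2\tau}k\le\frac12\widehat Q_T+4wN_j.$$

Minimizing over $j$ proves (10). ∎

**Theorem 1.** *Under Assumption 3, the estimates $d_t$ are unbiased and satisfy*

$$\mathbb E\sum_{t\le T}\|d_t\|^2\le80\Big(1+\mathbb E\big[\Phi(G_T)^2+\Psi_w(G_T)^2\big]\Big),\tag{11}$$

*with $w$ as in (3). Under Assumptions 1–3, against every adaptive opponent,*

$$\mathbb ER_T\le22D\Big(1+\mathbb E\big[\Phi(G_T)^2+\Psi_w(G_T)^2\big]\Big)^{1/2}.\tag{12}$$

*Proof.* Outside $\mathcal E$, use $\sum_tq_t\le T$. Since $\mathbb E\widehat Q_T=\mathbb E\sum_tq_t$, Lemma 4 yields

$$\mathbb E\sum_tq_t\le\frac8n\mathbb E\big[\Gamma^2+k\Psi_w(G_T)^2\big]+\frac2n.$$

Substitution into (5) proves (11).

For step 7, the standard analysis of projected gradient descent [32] gives, for every $x\in\mathcal X$,
$$\sum_t\langle d_t,x_t-x\rangle\le D\Big(2\sum_t\|d_t\|^2\Big)^{1/2}.$$
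By convexity,

$$R_T\le D\Big(2\sum_t\|d_t\|^2\Big)^{1/2}+\sum_t\langle g_t-d_t,x_t-x_1\rangle+D\Big\|\sum_t(g_t-d_t)\Big\|.$$

The middle term has mean zero, and the martingale differences $g_t-d_t$ are orthogonal. Hence
$$\mathbb ER_T\le(1+\sqrt2)D\Big(\mathbb E\sum_t\|d_t\|^2\Big)^{1/2}.$$
Since $(1+\sqrt2)\sqrt{80}<21.6$, inequality (12) follows. ∎

If $k\ge(\operatorname{tr}G_T^{1/2})^2/\operatorname{tr}G_T$, then $\Phi(G_T)^2\le2\operatorname{tr}G_T$. Apart from the search cost, a block of this size achieves the full-gradient rate.

Inequality (11) does not depend on convexity or on step 7. For example, let $F$ be a possibly nonconvex objective with $\beta$-Lipschitz gradient, and let $g_t$ be unbiased stochastic gradients satisfying Assumption 3. For the update $x_{t+1}=x_t-\eta d_t$, the descent lemma gives

$$\sum_t\mathbb E\|\nabla F(x_t)\|^2\le\frac{F(x_1)-\inf F}\eta+\frac{\beta\eta}2\,\mathbb E\sum_t\|d_t\|^2,$$

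and (11) bounds the last term.

**Corollary 1.** *Let $m=1$ and let Assumptions 1–3 hold. Suppose that each $f_t$ is defined on $\mathbb R^n$ and has a $\beta$-Lipschitz gradient, with $\beta$ known. Then (12) can be achieved with $k+1$ exact function values per round.*

*Proof.* Draw $\zeta_t$ uniformly from the unit ball, and consider LBAG run on $\tilde g_t=(g_t+\sigma\zeta_t)/(1+\sigma)$. We have $\|\tilde g_t-g_t\|\le2\sigma$. The linearized regret and the costs in (2) are uniformly continuous in the bounded gradient sequence. So the bound with constant $21.6$ holds for this run, up to an error that vanishes uniformly as $\sigma\to0$.

Now take forward differences with spacing $h$ along an orthonormal basis of the block. They provide $U_t^\top(g_t+e_t)$, where $\|e_t\|\le\beta h\sqrt k$ and $e_t$ does not depend on $\zeta_t$. The learner adds $\sigma U_t^\top\zeta_t$ and divides by $1+\sigma$.

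The laws of $e_t+\sigma\zeta_t$ and $\sigma\zeta_t$ differ by at most $n\|e_t\|/\sigma$ in total variation. The two runs can therefore be coupled to agree, except with probability $Tn\beta h\sqrt k/\sigma$. Regret and costs are bounded, so choosing $\sigma$ and then $h$ small enough proves the claim. ∎

## 6. Performance Evaluation

We evaluate LBAG mathematically, by comparing it with every other learner that has the same block size.

### 6.1. Setup

In this section $m=1$, $\mathcal X$ is the unit ball, and $f_t(x)=\langle g_t,x\rangle$. The gradients are drawn before play begins. The learner may be randomized and may use unlimited computation. Its block may depend on all earlier rounds, and we may assume that the block has rank $k$.

Let $\mathcal F_t$ contain the learner's random seed and its observations through round $t$. Appending zero losses leaves the regret unchanged. Scaling a hard instance by a fixed factor scales its lower bound by that factor.

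**Lemma 5.** *(a) Suppose that, given a hidden parameter, $g_1,\dots,g_N$ are independent with common mean $\mu$, where $\mu$ is a centered Gaussian vector. If*

$$\mathbb E\big\|\mathbb E[\mu\mid\mathcal F_{N-1}]\big\|^2\le\tfrac14\mathbb E\|\mu\|^2,\tag{13}$$

*then $\mathbb ER_N\ge\frac N4(\mathbb E\|\mu\|^2)^{1/2}$.*

*(b) Suppose that a random sequence has $\mathbb ER_N\ge R_0>0$ and $\mathbb E\|g_t\|^2\le v$ for all $t$. Every set of sequences with probability at least $1-R_0^2/(16N^2v)$ contains a fixed sequence with expected regret at least $R_0/2$.*

*Proof.* (a) Compare with $-\mu/\|\mu\|$. Since $x_t$ is $\mathcal F_{t-1}$-measurable,

$$\mathbb ER_N\ge N\,\mathbb E\|\mu\|-\sum_t\mathbb E\big\|\mathbb E[\mu\mid\mathcal F_{t-1}]\big\|.$$

By Jensen's inequality and (13), each term of the sum is at most $\frac12(\mathbb E\|\mu\|^2)^{1/2}$.

In principal axes with standard deviations $s_i$, the Cauchy–Schwarz inequality gives $\|\mu\|\ge\sum_is_i|\mu_i|/(\sum_is_i^2)^{1/2}$. Hence

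$$\mathbb E\|\mu\|\ge\sqrt{2/\pi}\,(\mathbb E\|\mu\|^2)^{1/2}\ge\tfrac34(\mathbb E\|\mu\|^2)^{1/2},\tag{14}$$

which proves (a).

(b) We have $|R_N|\le2\sum_t\|g_t\|$, so $\mathbb ER_N^2\le4N^2v$. By the Cauchy–Schwarz inequality, the excluded sequences contribute at most $R_0/2$. ∎

### 6.2. Hard Instances

The first instance accounts for the sampling cost.

**Lemma 6.** *Let $g_t=\mu+z_t$ for $t\le T$, where $\mu\sim N(0,\Omega)$ and the $z_t\sim N(0,\Sigma)$ are independent.*

*(a) If $\Omega=0$, then $\mathbb ER_T\ge\frac34\sqrt{T\operatorname{tr}\Sigma}$.*

*(b) If $\Omega=\alpha\Sigma^{1/2}$ with $\alpha=\operatorname{tr}(\Sigma^{1/2})/(4Tk)$, then $\mathbb ER_T\ge\frac18\sqrt{T/k}\,\operatorname{tr}(\Sigma^{1/2})$.*

*(c) Suppose that the learner uses only coordinate blocks and that every $k\times k$ principal submatrix of $\Sigma$ is at least $I/(2n)$. If $\Omega=I/(8Tk)$, then $\mathbb ER_T\ge\frac14\sqrt{nT/(8k)}$.*

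*Proof.* In (a), the learner's expected loss is zero, and (14) applies to $\sum_tg_t$.

For (b), work in the range of $\Sigma$ and discard redundant columns of each projected block. In both (b) and (c), the posterior covariance of $\mu$ is

$$(\Omega^{-1}+J)^{-1}\succeq\Omega-\Omega J\Omega,\qquad J=\sum_{t\le T}U_t(U_t^\top\Sigma U_t)^{-1}U_t^\top.$$

Thus $\mathbb E\|\mathbb E[\mu\mid\mathcal F_T]\|^2\le\mathbb E\operatorname{tr}(\Omega J\Omega)$.

In (b), $\operatorname{tr}(\Sigma J)\le Tk$. In (c), $\operatorname{tr}J\le2nkT$. In both cases $\operatorname{tr}(\Omega J\Omega)\le\frac14\operatorname{tr}\Omega$, and Lemma 5(a) applies. ∎

The second instance accounts for the search cost when $r$ is at most of order $k$.

**Lemma 7.** *Draw $v_1,\dots,v_r$ independently from $N(0,I/n)$. Let $g_t=v_{i_t}$, where the $i_t$ are independent and uniform. If $N-1\le nr/(4k)$, then $\mathbb ER_N\ge N/(4\sqrt r)$.*

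*Proof.* Reveal $i_t$ after round $t$. Let $E_i$ be the span of the blocks used in rounds $t<N$ with $i_t=i$. Under the posterior, the $v_i$ are independent, and the covariance of $v_i$ is $1/n$ times the projection onto $E_i^\perp$.

For $\mu=r^{-1}\sum_iv_i$, we have $\mathbb E\|\mu\|^2=1/r$ and

$$\mathbb E\big\|\mathbb E[\mu\mid\mathcal F_{N-1}]\big\|^2=\frac{\mathbb E\sum_i\dim E_i}{nr^2}\le\frac{(N-1)k}{nr^2}\le\frac1{4r}.$$

Lemma 5(a) completes the proof. ∎

The third instance hides a small mean behind noise from an unknown subspace. A query nearly orthogonal to that subspace sees almost no noise, so there is no uniform bound on its Fisher information. Hardy's inequality shows that such a query is likely only if the posterior already has large Fisher information.

**Lemma 8.** *Let $\nu\ge2k+2$ be an integer and let $\vartheta^2=(k+1)/\nu$. Let $A\in\mathbb R^{n\times\nu}$, $a\in\mathbb R^n$ and $\xi_t\in\mathbb R^\nu$ have independent standard Gaussian entries, and put*

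$$g_t=\frac{A\xi_t+\vartheta a}{\sqrt{n\nu}}.$$

*Then every learner satisfies*

$$\mathbb E\big\|\mathbb E[a\mid\mathcal F_t]\big\|^2\le\frac{32k^2t}{\nu^2}.\tag{15}$$

*Consequently, if $N-1\le n\nu^2/(128k^2)$, then $\mathbb ER_N\ge N\sqrt k/(4\nu)$.*

*Proof.* Multiply the observations by $\sqrt{n\nu}$. Given $(A,a)$ and the past, the observation in round $t$ is Gaussian with mean $\vartheta U_t^\top a$ and covariance $C_t=U_t^\top AA^\top U_t$. Call its density $\phi_t$. The posterior density of $(A,a)$ is $\pi_t\propto\pi_0\prod_{s\le t}\phi_s$.

Define the $n\times n$ matrices

$$K_t=\frac1\nu\mathbb E\big[\nabla_A\ln\pi_t\,(\nabla_A\ln\pi_t)^\top\mid\mathcal F_t\big],\qquad 
F_t=\mathbb E\big[\nabla_a\ln\pi_t\,(\nabla_a\ln\pi_t)^\top\mid\mathcal F_t\big],$$

and put $M_t=(K_t+F_t)/2$. Initially, $K_0=F_0=M_0=I$. Steps 2 and 3 show inductively that these matrices are finite almost surely.

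*Step 1: Regularity.* The density $\pi_t$ is positive and smooth outside the set on which some $A^\top U_s$ has rank less than $k$. This algebraic set has codimension $\nu-k+1\ge2$, so almost every line parallel to a coordinate axis avoids it. Therefore $\sqrt{\pi_t}\in H^1$ whenever $M_t$ is finite.

The posterior also has finite second moments almost surely. Integration by parts then gives

$$\mathbb E[A(\nabla_A\ln\pi_t)^\top\mid\mathcal F_t]=-\nu I,\qquad 
\mathbb E\big[(a-\mathbb E[a\mid\mathcal F_t])(\nabla_a\ln\pi_t)^\top\mid\mathcal F_t\big]=-I.$$

Taking Schur complements yields the Cramér–Rao inequalities

$$K_t\succeq\big(\mathbb E[AA^\top\mid\mathcal F_t]/\nu\big)^{-1},\qquad F_t\succeq\operatorname{Cov}(a\mid\mathcal F_t)^{-1}.\tag{16}$$

In particular, $K_t$, $F_t$ and $M_t$ are positive definite, and their log determinants have integrable negative parts.

*Step 2: Growth of the information.* Drop the index $t$ from $U_t$ and $C_t$. Let $z=C^{-1/2}(y_t-\vartheta U^\top a)$, which is standard Gaussian given $(A,a,\mathcal F_{t-1})$. Differentiation gives

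$$\nabla_A\ln\phi_t=UC^{-1/2}(zz^\top-I)C^{-1/2}U^\top A,\qquad\nabla_a\ln\phi_t=\vartheta UC^{-1/2}z.$$

Both scores have conditional mean zero. Since $\mathbb E(zz^\top-I)^2=(k+1)I$, their conditional second moments are $(k+1)UC^{-1}U^\top$ and $\vartheta^2UC^{-1}U^\top$.

We have $\nabla\ln\pi_t=\nabla\ln\pi_{t-1}+\nabla\ln\phi_t$, and the cross terms vanish in expectation. The choice of $\vartheta$ therefore gives

$$\mathbb E[M_t\mid\mathcal F_{t-1}]=M_{t-1}+\vartheta^2\,U\,\mathbb E[C^{-1}\mid\mathcal F_{t-1}]\,U^\top.\tag{17}$$

*Step 3: Hardy's inequality.* Changing the basis of the block alters neither the learner's information nor $UC^{-1}U^\top$. We may thus assume that $U^\top M_{t-1}^{-1}U=I$. Let $u_i$ be the columns of $U$, and put $v_i=M_{t-1}^{-1}u_i$ and $b_i=A^\top u_i$. Then

$$v_i^\top u_j=\mathbf 1\{i=j\},\qquad v_i^\top K_{t-1}v_i\le2v_i^\top M_{t-1}v_i=2.$$

Because $C$ is the Gram matrix of $b_1,\dots,b_k$,

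$$(C^{-1})_{ii}=\operatorname{dist}\big(b_i,\operatorname{span}\{b_j:j\ne i\}\big)^{-2}.$$

Partition the parameter space into the parallel slices $\{(A+v_ih^\top,a):h\in\mathbb R^\nu\}$. Along a slice, $b_i$ is translated by $h$ and the other $b_j$ stay fixed. On almost every slice, the orthogonal complement of their span has dimension $\nu-k+1\ge3$.

Apply (F3) to $\sqrt{\pi_{t-1}}$ in the component of $b_i$ in that complement, and integrate over all remaining variables. We obtain

$$\mathbb E[(C^{-1})_{ii}\mid\mathcal F_{t-1}]
\le\frac{\mathbb E\big[\|(\nabla_A\ln\pi_{t-1})^\top v_i\|^2\mid\mathcal F_{t-1}\big]}{(\nu-k-1)^2}
\le\frac{2\nu}{(\nu/2)^2}=\frac8\nu.\tag{18}$$

Together, (17) and (18) show that $M_t$ is finite almost surely.

*Step 4: The potential.* By concavity of $\ln\det$, (17) and (18),

$$\mathbb E[\ln\det M_t\mid\mathcal F_{t-1}]-\ln\det M_{t-1}\le\vartheta^2\,\mathbb E[\operatorname{tr}C^{-1}\mid\mathcal F_{t-1}]\le\frac{16k^2}{\nu^2}.$$

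Hence $\mathbb E\ln\det M_t\le16k^2t/\nu^2$.

Concavity also gives $\ln\det K_t+\ln\det F_t\le2\ln\det M_t$. By (16), Jensen's inequality and $\mathbb EAA^\top=\nu I$, we have $\mathbb E\ln\det K_t\ge0$. Using $1-x\le-\ln x$ and (16) once more,

$$\mathbb E\big\|\mathbb E[a\mid\mathcal F_t]\big\|^2
=n-\mathbb E\operatorname{tr}\operatorname{Cov}(a\mid\mathcal F_t)
\le\mathbb E\ln\det F_t\le\frac{32k^2t}{\nu^2}.$$

This is (15). The mean $\mu=\vartheta a/\sqrt{n\nu}$ has $\mathbb E\|\mu\|^2=(k+1)/\nu^2$, so Lemma 5(a) gives the regret bound. ∎

**Lemma 9.** *Let $\ell=C\ln(2n)$ with $C$ sufficiently large. For every learner and every $1\le r\le n$, there is a fixed sequence of $N\le N_r$ gradients with*

$$\operatorname{rank}G_N\le r,\qquad\|g_t\|^2\le\ell,\qquad\|G_N\|_{\rm op}\le\ell N_r/r,$$

*on which the expected regret is at least $c\sqrt{nN_r/k}$.*

*Proof.* If $r\le2k+2$, use Lemma 7 with $N=\lceil nr/(4k)\rceil$. The expected regret is at least $n\sqrt r/(16k)$.

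Otherwise, use Lemma 8 with $\nu=r-1$ and $N=\lceil n\nu^2/(128k^2)\rceil$. The expected regret is at least $n\nu/(512k^{3/2})$.

In both cases the rank is at most $r$ and the regret is at least $c\sqrt{nN_r/k}\ge c$. Also, $N\le N_r\le2n^3$ and $\mathbb E\|g_t\|^2\le2$. By Lemma 5(b), it suffices to verify the two norm bounds outside an event of probability $c'n^{-6}$, for a small absolute constant $c'$.

By (F4) and the scalar Chernoff bound, the following hold outside such an event.

- In the first instance, $\|[v_1,\dots,v_r]\|_{\rm op}\le C$, and each index occurs at most $2N/r+C\ln(2n)$ times.
- In the second instance, $\|A\|_{\rm op}$ and $\|a\|$ are at most $C\sqrt n$, every $\|\xi_t\|^2$ is at most $C(\nu+\ln(2n))$, and $\|[\xi_1,\dots,\xi_N]\|_{\rm op}^2\le C(N+\nu+\ln(2n))$.

Since $N_r\ge r$ and $\vartheta\le1$, these imply the required bounds. ∎

### 6.3. Results

**Theorem 2.** *Let $T\ge Cn^3$, and let $\lambda_1\ge\dots\ge\lambda_n\ge0$ satisfy $\sum_i\lambda_i\le T/\ln T$. For every learner on the unit ball, there is a fixed sequence of linear losses with $\|g_t\|\le1$ and $\lambda_i(G_T)\le\lambda_i$ for all $i$, such that*

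$$\mathbb ER_T\ge c\Big(\Phi(\lambda)+\frac{\Psi(\lambda)}{\ln(2n)}\Big).\tag{19}$$

*Proof.* Assume $\lambda\ne0$. It suffices to prove each term separately.

*The sampling cost.* Put $S=\sum_i\sqrt{\lambda_i}$, and keep only the indices with $\sqrt{\lambda_i}\ge S/(2n)$. They carry at least half of $S$ and three quarters of $\sum_i\lambda_i$. On these coordinates, let $\Sigma=\operatorname{diag}(\lambda_i)/(100T)$.

Take the instance in Lemma 6(a) or 6(b) with the larger lower bound. This bound is at least $c\Phi(\lambda)$ and at least $\frac34\sqrt{T\operatorname{tr}\Sigma}$. In either instance,

$$\mathbb E\|g_t\|^2\le2\operatorname{tr}\Sigma\le\frac1{50\ln T},\qquad\mathbb E\|\Sigma^{-1/2}\mu\|^2\le\frac{n^2}{2T}\le T^{-1/3}.$$

By (F4), when $C$ is large, the following hold with probability at least $1-1/(64T)$:

$$\max_t\|g_t\|\le1,\qquad\|\Sigma^{-1/2}\mu\|\le1,\qquad\|\Sigma^{-1/2}[z_1,\dots,z_T]\|_{\rm op}\le3\sqrt T.$$

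They imply $G_T\preceq16T\Sigma\preceq\operatorname{diag}(\lambda)$. Lemma 5(b) supplies the fixed sequence.

*The search cost.* Let $r$ maximize $\min\{N_r,r\lambda_r\}$, and call the maximum $E$. Scale the instance of Lemma 9 by $\sqrt{E/(\ell N_r)}$. Its gradients then have norm at most one, its rank is at most $r$, and its eigenvalues are at most $E/r\le\lambda_r$. Its regret is at least $c\sqrt{nE/(k\ell)}$.

Let $j\in\{0,\dots,n\}$ be the largest index with $N_j\le E$. For $i>j$ we have $N_i>E$, and therefore $\lambda_i\le E/i$. It follows that

$$\Psi(\lambda)^2\le\frac nk\Big(N_j+\sum_{i>j}\lambda_i\Big)\le\frac{nE}k(2+\ln n).$$

The regret is thus at least $c\Psi(\lambda)/\ln(2n)$. ∎

On the same class of sequences, LBAG has regret at most $44(1+\Phi(\lambda)+\sqrt w\,\Psi(\lambda))$, without knowing $\lambda$. The sampling cost is therefore optimal up to an absolute constant on this class.

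Every spectrum allowed by Assumption 3 has $\sum_i\lambda_i\le T$. Applying Theorem 2 to $\lambda/\ln T$ loses at most a further factor of $\sqrt{\ln T}$. Hence, for $T\ge Cn^3$, LBAG is within a factor $O(\ln^4T)$ of the minimax regret for every such spectrum with $\lambda_1\ge1$.

For rank constraints, no condition on the horizon is needed.

**Theorem 3.** *Let $1\le k,r\le n$ and $T\ge1$, and let $\mathcal R$ denote the expression in (1). Consider convex differentiable losses on the unit ball whose gradients have norm at most one and span a subspace of dimension at most $r$. The minimax expected regret lies between*

$$\frac{c\,\mathcal R}{\sqrt{\ln(2nT)}}\qquad\text{and}\qquad C\,\mathcal R\ln^{5/2}(2nT).$$

*LBAG attains the upper bound without knowing $r$.*

*Proof.* On this class, $\Phi(G_T)^2\le(1+r/k)T$. Taking $j=0$ or $j=r$ in (2) gives $\Psi(G_T)^2\le(n/k)\min\{T,N_r\}$. Theorem 1 and the trivial bound $R_T\le2T$ prove the upper bound.

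For the lower bound, first suppose that $T<N_1$, so that $T<2n/k$. Apply Lemma 7 with rank one and $N=\min\{T,\lceil n/(4k)\rceil\}\ge T/8$. Lemma 5(b), (F4) and a constant rescaling give regret at least $cT$.

Now let $T\ge N_1$, and let $j\le r$ be the largest index with $N_j\le T$. Since $N_{j+1}\le4N_j$, we have $N_j\ge\frac14\min\{T,N_r\}$. Lemma 9, scaled by $\ell^{-1/2}$, gives the second square root in (1), up to the stated logarithm.

If $T\le N_r$, this term dominates the first square root up to a factor of $\sqrt2$. If $T>N_r$, apply Lemma 6(a) and 6(b) with $\Sigma=I_r/r$ on $r$ coordinates. The better instance has regret at least $c\sqrt{(1+r/k)T}$ and $\mathbb E\|g_t\|^2\le2$. By (F4) and Lemma 5(b), we may restrict to $\|g_t\|^2\le C\ln(2T)$ and then rescale. ∎

The last result concerns coordinate blocks of size $k$.

**Theorem 4.** *Let $T\ge n/k$. For every learner on the unit ball that reads $k$ gradient coordinates per round, there is a fixed sequence of linear losses with $\|g_t\|\le1$ and $\operatorname{rank}G_T\le Ck\ln(en/k)$ on which*

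$$\mathbb ER_T\ge c\sqrt{\frac{nT}{k\ln(2T)}}.$$

*On every sequence with these norm and rank bounds, LBAG has expected regret $O\big(\sqrt{T\ln(en/k)}\big)+\tilde O(n/\sqrt k)$.*

*Proof.* By the restricted isometry theorem [33], there is a matrix $A$ with $n$ rows and at most $Ck\ln(en/k)$ columns such that every $k\times k$ principal submatrix of $AA^\top$ lies between $I/2$ and $2I$.

Apply Lemma 6(c) with $\Sigma=AA^\top/n$. The gradients lie in the span of $\mu$ and the columns of $A$, and $\mathbb E\|g_t\|^2\le3$. By (F4) and Lemma 5(b), we may restrict to $\|g_t\|^2\le C\ln(2T)$ and rescale. This proves the lower bound. The bound for LBAG follows from Theorem 1, with $j$ in (2) equal to the rank. ∎

## 7. Conclusion

Computing $k$ directional derivatives in place of the full gradient has two costs. The sampling cost is governed by $\operatorname{tr}(G^{1/2})/\sqrt k$. The search cost corresponds to about $(nr/k)(1+r/k)$ rounds spent finding $r$ unknown directions. For convex losses with bounded gradients on a bounded set, LBAG attains both without knowing the spectrum. On the Euclidean ball, it is optimal up to logarithmic factors in the regimes of Theorems 2 and 3.

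These results count derivative queries and do not establish a saving in running time. LBAG uses quadratic memory, its constants are large, and we report no experiments. Lemma 8 also requires the directions of a round to be chosen together. It remains open whether the same regret is attainable with nearly linear memory, and whether sequential queries within a round can shorten the search.
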